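\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\title{Width Logarithmic in Depth Suffices for Posterior Relaxation\\ in Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
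\maketitle

\begin{abstract}
Tiwary, Jhajharia and Banerjee showed that the posterior of a classification network with width $m$, depth $L$ and prior variance $\sigma^2$ has Poincar\'e constant at most $\sigma^2+O(\alpha^{3L}m^{-1/3})$ once $m\gtrsim\alpha^{9L}$, where $\alpha>1$ and the data are fixed. We remove the exponential dependence on depth. For $\tanh$ networks with centered priors of any variance, the unrestricted posterior has Poincar\'e constant at most $\sigma^2+Km^{-1/2}$, with $K$ independent of depth. No width condition is needed when $\sigma\le1$. When $\sigma>1$, width $m\gtrsim\log L$ suffices, although the network is then chaotic and amplifies perturbations exponentially. For general bounded activations and prior means, we show that the Poincar\'e constant is bounded over all widths and depths, and we improve the rate from $m^{-1/3}$ to $m^{-1/2}$. Lower bounds show that this rate is optimal, and that nonzero hidden means can make exponential width necessary for convergence to $\sigma^2$.
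\end{abstract}

\section{Introduction}

A Bayesian neural network is useful only if its posterior can be explored. At fixed depth, width helps: Langevin dynamics for a sufficiently wide network relaxes almost as fast as it does for the Gaussian prior. Depth appears to work against this. Each layer can amplify a change in the weights below it, so the likelihood of a deep network may oscillate on exponentially small scales. How much width is needed to compensate for depth?

We measure relaxation by the Poincar\'e constant $\CP$, the inverse spectral gap of the Langevin diffusion. A Gaussian prior with coordinate variance $\sigma^2$ has constant $\sigma^2$. For the full posterior $\pi$ of a network with width $m$ and depth $L>2$, \citet[Theorem~1]{tiwary} proved
\begin{equation}\label{eq:previous}
m\ge K_0\alpha^{9L}\quad\Longrightarrow\quad
\CP(\pi)\le\sigma^2+K\alpha^{3L}m^{-1/3}.
\end{equation}
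Here the dataset is fixed, $r_0$ bounds the normalized hidden prior means, and $\alpha>\max\{1,r_0+3.853\sigma\}$. For a standard Gaussian prior, each extra layer multiplies the required width by more than $10^5$.

Our main result is that this cost disappears for centered priors. For $\tanh$ networks and every $\sigma>0$,
\[
m\ge K_0\log L\quad\Longrightarrow\quad \CP(\pi)\le\sigma^2+Km^{-1/2},
\]
with constants independent of depth and width (Theorem~\ref{thm:main}). When $\sigma\le1$ the bound holds for all $m$ and $L$. The theorem also covers other activations, including $\sin$ at every prior variance.

The difficult case is the chaotic phase $\sigma>1$. There, derivatives of the loss grow exponentially with depth, so bounding them more carefully cannot help. We instead split each perturbation of a hidden layer into a part in the span of the training features and a transverse part. The first part contracts as it moves up the network. The second is responsible for chaos, but it can be bounded using only the next weight matrix and the \emph{size} of the likelihood, with no estimate on its derivatives.

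The method also strengthens~\eqref{eq:previous} in its full generality. We prove $\CP(\pi)\le K$ at every width and depth, and obtain the rate $m^{-1/2}$ with a smaller depth factor (Theorem~\ref{thm:general}). Finally, we show that the exponent $1/2$ is optimal and that centering cannot be dropped from the main result: for suitable nonzero means, convergence to $\sigma^2$ requires exponential width (Theorem~\ref{thm:lower}). As in~\eqref{eq:previous}, all constants may depend on the dataset.

\paragraph{Related Work}
The closest work is \citet{tiwary}. We use their model and two of their observations: bounded features make the posterior comparable to the prior, and the output weights are strongly log-concave given the hidden weights. They also prove logarithmic Sobolev inequalities with explicit sample-size dependence, for two layers and on a restricted domain at greater depth; we do not address that dependence. Wide limits of posteriors and of samplers are studied at fixed depth by \citet{hron} and \citet{pezzetti}. \citet{tsipory} bound the training loss along Langevin dynamics, also at fixed depth.

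The ordered and chaotic phases of random networks were described by \citet{poole} and \citet{schoenholz}. Hermite expansions are a standard tool for the associated kernel recursion \citep{daniely,joudaki}, and Lemma~\ref{lem:gram} is a finite-width version of this known picture. These works concern the prior and do not give functional inequalities for the posterior.

Two-scale criteria \citep{grunewald,srinivasan} combine conditional and marginal inequalities under a uniform bound on their coupling. Our reduction needs only an averaged bound in a negative Sobolev norm. It draws on super Poincar\'e inequalities and their spectral consequences \citep{wang}, and on the martingale proof of Gaussian functional inequalities \citep{capitaine}. Solving a Poisson equation to control an oscillating term is the corrector method of homogenization \citep{kipnis}; we combine it with Meyer's inequalities \citep[Section~1.5]{nualart}.

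\section{Setup and Preliminaries}

\subsection{Model and posterior}
Fix data $(x_i,y_i)_{i=1}^n$ in $\R^d\times\{1,\dots,C\}$. Let $L\ge2$ and $h=L-1$. The weights are $W_1\in\R^{m\times d}$, $W_2,\dots,W_h\in\R^{m\times m}$, and the head $A\in\R^{(C-1)\times m}$. The network is
\[
z_1(x)=W_1x,\qquad z_\ell(x)=\frac{W_\ell H_{\ell-1}(x)}{\sqrt m},\qquad
H_\ell(x)=\phi(z_\ell(x)),\qquad f(x)=\frac{AH_h(x)}{\sqrt m}.
\]
Let $Q$ be an isometry from $\R^{C-1}$ onto the zero-sum vectors in $\R^C$, and set
\[
V=\sum_{i=1}^n\mathcal L_i(f(x_i)),\qquad
\mathcal L_i(f)=\log\sum_{c=1}^Ce^{(Qf)_c}-(Qf)_{y_i}.
\]
Each $\mathcal L_i$ is nonnegative, convex and $\sqrt2$-Lipschitz, with $\mathcal L_i(0)=\log C$. Under the prior $\gamma$, all entries are independent Gaussians of variance $\sigma^2$, and the matrices have deterministic means $W_{\ell,0}$ and $A_0$. The posterior is
\[
d\pi=\rho\,d\gamma,\qquad \rho=e^{-V}/Z,\qquad Z=\textstyle\int e^{-V}d\gamma .
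\]
Throughout, $\xi$ denotes a standard normal variable.

\subsection{Functional inequalities}
We write $\pi(g)=\int g\,d\pi$. The constant $\CP(\pi)$ is the smallest one for which the Poincar\'e inequality (PI)
\[
\Var_\pi(g)\le\CP(\pi)\,\pi(|\nabla g|^2)
\]
holds for all $g\in C_c^\infty$, with the gradient taken in all the weights. Along the Langevin diffusion for $\pi$, the $\chi^2$ divergence from $\pi$ contracts by a factor $e^{-2t/\CP(\pi)}$ in time $t$ \citep[Chapter~4]{bgl}.

\subsection{Assumptions}
The first two assumptions are in force throughout. They are those of~\eqref{eq:previous}, except that we need only one derivative of $\phi$.

\begin{assumption}[Activation]\label{ass:act}
$\phi\in C^1(\R)$, $\norm\phi_\infty\le1$ and $\norm{\phi'}_\infty\le1$.
\end{assumption}

\begin{assumption}[Prior means]\label{ass:means}
For constants $a_0,r_0$ independent of $m$ and $L$, we have $\norm{A_0}_\op\le a_0$ and $\norm{W_{\ell,0}}_\op\le r_0\sqrt m$ for $2\le\ell\le h$.
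\end{assumption}

The third is used only in Theorem~\ref{thm:main}. It involves the variance map $\Phi(q)=\E\,\phi(\sigma\sqrt q\,\xi)^2$.

\begin{assumption}[Centered hidden layers]\label{ass:phase}
$W_{\ell,0}=0$ for $2\le\ell\le h$, and one of the following holds.
\begin{enumerate}
\item[(a)] Ordered or critical phase: $\sigma\norm{\phi'}_\infty\le1$, and there are $c_0,t_0>0$ with $\sigma^2\phi'(t)^2\le1-c_0t^2$ for $|t|\le t_0$.
\item[(b)] Chaotic phase: $\phi$ is odd, and $\Phi$ has a fixed point $q_*>0$ with $|\Phi'(q_*)|<1$ that attracts every $q>0$. Also $\norm{W_{1,0}}_{\mathrm F}\le b_0\sqrt m$, with $b_0$ independent of $m$ and $L$.
\end{enumerate}
\end{assumption}

\begin{rem}[Examples]\label{rem:examples}
For $\tanh$ and $\sin$, the conditions on $\phi$ in (a) hold when $\sigma\le1$, and those in (b) hold when $\sigma>1$. The first claim follows from Taylor expansion at zero. For $\tanh$, the map $\Phi$ is increasing and $\Phi(q)/q$ decreases strictly from $\sigma^2$ to $0$. So when $\sigma>1$ there is one positive fixed point, and it attracts $(0,\infty)$. With $z=\sigma\sqrt{q_*}\xi$, we have $\Phi'(q_*)=\E[z\phi(z)\phi'(z)]/\E\phi(z)^2\in(0,1)$, since $0<t\phi'(t)<\phi(t)$ for $t>0$. For $\sin$, the map $\Phi(q)=(1-e^{-2\sigma^2q})/2$ is increasing and strictly concave with $\Phi'(0)=\sigma^2$, which gives the same conclusion.
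\end{rem}

Constants $c,K,K_0\in(0,\infty)$ may depend on the dataset, $C,\sigma,\phi,a_0,r_0$, and on $b_0$ in case (b). They never depend on $m$ or $L$, and $c,K$ may change from line to line.

\section{Global Poincar\'e inequality at growing depth}

\subsection{Centered hidden layers: no depth factor}

\begin{theorem}[Global PI uniform in depth]\label{thm:main}
Under Assumptions~\ref{ass:act}--\ref{ass:phase}, the full posterior satisfies
\[
\CP(\pi)\le\sigma^2+\frac K{\sqrt m}.
\]
In case (a) this holds for all $L\ge2$ and $m\ge1$. In case (b) it holds for all $L\ge2$ and $m\ge K_0\log L$.
\end{theorem}

\paragraph{Proof sketch.}
We reduce the PI to one coupling estimate and prove that estimate in each phase. Complete proofs are in Appendices~\ref{app:reduction} and~\ref{app:chaos}.

\paragraph{Step 1. Control the first eigenfunction.}
Conditionally on the hidden weights, $\rho$ has bounded positive and negative moments. With convexity in the head, this gives a PI and a super Poincar\'e inequality whose constants do not involve $m$ or $L$. If $\CP(\pi)>\sigma^2$, it follows that the first eigenfunction has a bounded eighth moment (Lemmas~\ref{lem:super} and~\ref{lem:eigen}).

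\paragraph{Step 2. Reduce to adapted perturbations.}
Any centered function of the hidden weights is the Gaussian divergence of a field $u=(u_1,\dots,u_h)$ in which $u_\ell$ depends only on layers $1,\dots,\ell$. By Step~1, the excess $\CP(\pi)-\sigma^2$ is controlled by $\int g\,u\cdot\nabla\rho\,d\gamma$, for such fields $u$ and test functions $g$ of bounded energy (Proposition~\ref{prop:reduction}). The perturbation $u_\ell$ is independent of all the matrices through which it later passes.

\paragraph{Step 3. Treat the ordered and critical phases.}
Let $q$ be the mean square of the features entering a layer. In case (a), that layer injects a perturbation of size $\sqrt q\,|u_\ell|$ and damps the incoming one by $\sqrt{1-cq}$. These effects balance, so the total perturbation of $H_h$ is bounded independently of depth. The head supplies the factor $m^{-1/2}$.

\paragraph{Step 4. Remove transverse perturbations.}
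In case (b), consider a perturbation $Y$ of layer $\ell$ orthogonal to its training features. Then $W_{\ell+1}Y$ is independent of the next preactivations. Solving a Poisson equation in $W_{\ell+1}$ bounds its contribution by $|Y|/\sqrt m$ times the gradient of $g$ in that one matrix (Lemma~\ref{lem:transverse}). Different layers use different blocks of $\nabla g$, so summing over layers costs no factor of $L$.

\paragraph{Step 5. Contract the remainder.}
The part of $Y$ in the span of the features is described by a matrix of size at most $n\times n$. It contracts from layer to layer while the Gram matrices stay near their fixed point. This fails with probability at most $KLe^{-cm}$ (Lemma~\ref{lem:gram}), which is the source of the condition $m\ge K_0\log L$.
\qed

\begin{rem}[Chaos]
In case (b), with $z=\sigma\sqrt{q_*}\xi$, the strict Gaussian PI gives $q_*=\Var\phi(z)<\sigma^2q_*\E\phi'(z)^2$. Thus $\sigma^2\E\phi'(z)^2>1$, which is the criterion of \citet{poole} for exponential growth of perturbations. Theorem~\ref{thm:main} concerns continuous time; this growth may still force a discretized sampler to take small steps.
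\end{rem}

\begin{rem}[Convergence to the prior constant]
\citet[Appendix~B]{tiwary} show that $\CP(\pi)\ge(\sigma^{-2}+n/(2m))^{-1}$. Hence $\CP(\pi)\to\sigma^2$ as $m\to\infty$, uniformly over the depths allowed in Theorem~\ref{thm:main}. We do not know whether the condition $m\ge K_0\log L$ is needed in case (b).
\end{rem}

\subsection{General activations and prior means}

\begin{theorem}[Global PI at every width and depth]\label{thm:general}
Under Assumptions~\ref{ass:act} and~\ref{ass:means}, put
\[
\beta=\norm{\phi'}_\infty\sqrt{r_0^2+\sigma^2},\qquad
\Gamma_L=\Bigl(\sum_{j=0}^{L-2}\beta^{2j}\Bigr)^{1/2}.
\]
Then for all $L\ge2$, all $m\ge1$, and every first-layer mean,
\[
\CP(\pi)\le\sigma^2+K\min\Bigl\{1,\frac{\Gamma_L}{\sqrt m}\Bigr\}.
\]
\end{theorem}

\paragraph{Proof sketch.}
Steps 1 and 2 do not use Assumption~\ref{ass:phase}. Each layer multiplies the root mean square of an adapted perturbation by at most $\beta$. Appendix~\ref{app:direct} gives the details.
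\qed

\begin{rem}
Any $\alpha$ allowed in~\eqref{eq:previous} exceeds $\max\{1,\beta\}$, so $\Gamma_L\le\alpha^L/\sqrt{\alpha^2-1}$ and Theorem~\ref{thm:general} implies~\eqref{eq:previous}. Table~\ref{tab:results} compares the bounds. Lemma~\ref{lem:density} also gives $\chi^2(\gamma\|\pi)\le K$. Langevin diffusion started from the prior therefore reaches any fixed accuracy in a time independent of width and depth.
\end{rem}

\begin{table}[t]
\centering\small
\caption{Upper bounds for the unrestricted posterior at fixed data.}\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Setting & Bound on $\CP(\pi)-\sigma^2$ & Width condition\\
\midrule
\citet{tiwary} & General & $K\alpha^{3L}m^{-1/3}$ & $m\ge K_0\alpha^{9L}$\\
Theorem~\ref{thm:general} & General & $K\min\{1,\Gamma_Lm^{-1/2}\}$ & None\\
Theorem~\ref{thm:main}(a) & Centered, ordered or critical & $Km^{-1/2}$ & None\\
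Theorem~\ref{thm:main}(b) & Centered, chaotic & $Km^{-1/2}$ & $m\ge K_0\log L$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bounds}

\begin{theorem}[Optimal rate and necessity of centering]\label{thm:lower}
Let $\phi=\tanh$, $C=2$ and $\sigma,r_0>0$.
\begin{enumerate}
\item[(i)] For each $L\ge2$ there are a dataset with $n=1$ and means satisfying Assumption~\ref{ass:means}, all zero if $L=2$, such that $\liminf_{m\to\infty}\sqrt m\,(\CP(\pi)-\sigma^2)>0$.
\item[(ii)] Suppose $1<b<r_0\,\E\sech^2(\sigma\xi)$. There are a dataset with $n=2$ and means satisfying Assumption~\ref{ass:means} such that, with constants also depending on $b$,
\[
m\ge K_0\log L\quad\Longrightarrow\quad
\CP(\pi)\ge\sigma^2+c\min\Bigl\{1,\frac{b^{2L}}m\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
Both parts use linear test functions. In (i), an output weight and the incoming weights of the same neuron have posterior covariance of order $m^{-1/2}$. In (ii), rank-one hidden means amplify the $m^{-1/2}$ fluctuation of the average first-layer activation by a factor $b$ per layer. The final features then align with a fixed direction, up to a random sign, and the likelihood inflates the variance of the head in that direction. Appendix~\ref{app:lower} has the proofs.
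\qed

\begin{rem}
In the setting of (ii), width $m\gg(r_0^2+\sigma^2)^L$ is sufficient for convergence to $\sigma^2$. Among widths $m\ge K_0\log L$, the condition $m\gg b^{2L}$ is necessary. For fixed $r_0>1$, both bases can be taken arbitrarily close to $r_0^2$ when $\sigma$ is small.
\end{rem}

\appendix

\section{Appendix: Reduction to a coupling estimate}\label{app:reduction}

Sections~\ref{app:conv}--\ref{app:fields} use only Assumptions~\ref{ass:act} and~\ref{ass:means}. Section~\ref{app:direct} then proves Theorem~\ref{thm:general} and case (a) of Theorem~\ref{thm:main}.

\subsection{Conventions}\label{app:conv}
Write $W_\ell=W_{\ell,0}+\sigma w_\ell$, $A=A_0+\sigma a$ and $w=(w_1,\dots,w_h)$. All appendices use the coordinates $(w,a)$, in which $\gamma$ is standard Gaussian. We write $\nabla_\ell$ for the gradient in $w_\ell$, and $|\cdot|$ and $\cdot$ for the Euclidean or Frobenius norm and inner product.

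The symbols $\E$ and $\norm X_p=(\E|X|^p)^{1/p}$ always refer to the \emph{prior}. The operators $\E_a$ and $\E_\ell$ integrate only $a$ and only $w_\ell$. Let $\F_\ell$ be the $\sigma$-field generated by $w_1,\dots,w_\ell$, with $\F_0$ trivial. Put $\bar\rho=\E_a\rho$, so that $\mu_w(g)=\E_a[\rho g]/\bar\rho$ is the posterior expectation given $w$.

Let $\D$ be the Sobolev space with norm $\norm g_\D^2=\pi(g^2)+\pi(|\nabla g|^2)$. Since $\pi$ has a continuous positive density, cutoff and mollification show that $C_c^\infty$ is dense in $\D$. We have $\CP(\pi)=\sigma^2/\lambda$, where
\begin{equation}\label{eq:gap}
\lambda=\inf\{\pi(|\nabla g|^2):g\in\D,\ \pi(g)=0,\ \pi(g^2)=1\}.
\end{equation}

\subsection{Inequalities at every width and depth}
The first lemma collects the facts that we take from \citet{tiwary}.

\begin{lemma}[Density and conditional head]\label{lem:density}
For every $w$, we have $\rho\le K$, $K^{-1}\le\bar\rho\le K$ and $\E_a\rho^{-3}\le K$. Moreover,
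\[
\Var_{\mu_w}(g)\le\mu_w(|\nabla_ag|^2),\qquad \Ent_{\mu_w}(g^2)\le2\mu_w(|\nabla_ag|^2),
\]
where $\Ent_\mu(g^2)=\mu(g^2\log g^2)-\mu(g^2)\log\mu(g^2)$.
\end{lemma}
\begin{proof}
Given $w$, each $f(x_i)$ is Gaussian with mean of norm at most $a_0$ and covariance at most $\sigma^2I$. Since $0\le V\le n\log C+\sqrt2\sum_i|f(x_i)|$, H\"older's inequality gives $\E_aV\le K$ and $\E_ae^{3V}\le K$. By Jensen's inequality $e^{-K}\le\E_ae^{-V}\le1$, and the same bounds follow for $Z$. This proves the density estimates. As $V$ is convex in $a$, the two inequalities follow from the Bakry--\'Emery criterion \citep[Sections~4.8 and~5.7]{bgl}.
\end{proof}

The next lemma uses no derivative of the network in its hidden weights. This is why depth does not enter.

\begin{lemma}[Poincar\'e and super Poincar\'e inequalities]\label{lem:super}
We have $\lambda\ge1/K$. For each $s>0$ there is $K_s$, independent of $m$ and $L$, such that
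\begin{equation}\label{eq:super}
\pi(g^2)\le s\,\pi(|\nabla g|^2)+K_s(\E|g|)^2\qquad(g\in\D).
\end{equation}
\end{lemma}
\begin{proof}
For any function $F$, Cauchy--Schwarz and Lemma~\ref{lem:density} give
\begin{equation}\label{eq:cs}
\E(\E_a|F|)^2\le\E\bigl[\E_a\rho^{-1}\,\E_a(\rho F^2)\bigr]\le K\pi(F^2).
\end{equation}
In particular $\E|g|$ is continuous on $\D$, so we may take $g\in C_c^\infty$.

Put $\psi=\mu_w(g)$ and $\tilde g=\E_ag$. The conditional PI gives $\pi((g-\psi)^2)\le\pi(|\nabla_ag|^2)$. Since $\tilde g-\psi=\E_a(g-\psi)$ and $\rho\le K$, \eqref{eq:cs} gives $\pi((\tilde g-\psi)^2)\le K\pi(|\nabla_ag|^2)$. The Gaussian PI and~\eqref{eq:cs} give
\[
\pi((\tilde g-\E g)^2)\le K\E|\nabla\tilde g|^2\le K\pi(|\nabla_wg|^2).
\]
Together these show $\Var_\pi(g)\le\pi((g-\E g)^2)\le K\pi(|\nabla g|^2)$.

For any probability measure $\mu$, Jensen's inequality gives $\Ent_\mu(g^2)\ge\mu(g^2)\log[\mu(g^2)/\mu(|g|)^2]$. If $\Ent_\mu(g^2)\le2\mu(|\nabla g|^2)$, then considering whether this logarithm exceeds $2/s$ shows
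\[
\mu(g^2)\le s\,\mu(|\nabla g|^2)+e^{2/s}\mu(|g|)^2.
\]
Apply this to $\mu_w$, and then with parameter $t$ to the Gaussian law of $w$ and the Lipschitz function $\hat g=\E_a|g|$. Using Lemma~\ref{lem:density} and~\eqref{eq:cs}, we obtain
\[
\pi(g^2)\le s\,\pi(|\nabla_ag|^2)+Ke^{2/s}\E\hat g^2,\qquad
\E\hat g^2\le Kt\,\pi(|\nabla_wg|^2)+e^{2/t}(\E|g|)^2.
\]
Choosing $t=sK^{-2}e^{-2/s}$ proves~\eqref{eq:super}.
\end{proof}

\begin{lemma}[First eigenfunction]\label{lem:eigen}
The infimum in~\eqref{eq:gap} is attained. If $\lambda\le1$, a minimizer $g$ satisfies $\pi(g^8)\le K$.
\end{lemma}
\begin{proof}
A minimizing sequence is bounded in $\D$. By Rellich's theorem on balls, a subsequence converges almost everywhere. It is bounded in $L^{3/2}(\gamma)$, because $\E|g|^{3/2}\le\pi(g^2)^{3/4}(\E\rho^{-3})^{1/4}$, and so it converges in $L^1(\gamma)$. Applying~\eqref{eq:super} to differences, with $s$ arbitrarily small, shows that it is Cauchy in $L^2(\pi)$. By lower semicontinuity its limit $g$ is a minimizer, and
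\[
\pi(\nabla g\cdot\nabla F)=\lambda\,\pi(gF)\qquad(F\in\D).
\]
For $R>0$ and $j\in\{2,4\}$, put $g_R=\min\{|g|,R\}$, $v=g\,g_R^{j-1}$ and $F=g\,g_R^{2j-2}$. Both $v$ and $F$ lie in $\D$. We have $gF=v^2$ and $|\nabla v|^2\le\frac{j^2}{2j-1}\nabla g\cdot\nabla F$. Hence $\pi(|\nabla v|^2)\le3\pi(v^2)$ when $\lambda\le1$. Now~\eqref{eq:super} with $s=1/6$, followed by two uses of H\"older's inequality, gives
\[
\pi(v^2)\le K(\E|v|)^2\le K\pi(|v|^{3/2})^{4/3}(\E\rho^{-2})^{2/3}\le K\pi(|v|)^{2/3}\pi(v^2)^{2/3}.
\]
Thus $\pi(v^2)\le K\pi(|v|)^2$. Letting $R\to\infty$ gives $\pi(g^{2j})\le K\pi(g^j)^2$. Take $j=2$ and then $j=4$.
\end{proof}

\subsection{Adapted vector fields}\label{app:fields}

\begin{lemma}[Adapted field of a function]\label{lem:field}
Let $\psi=\psi(w)\in L^2(\gamma)$ and $\psi_\ell=\E[\psi\mid\F_\ell]-\E[\psi\mid\F_{\ell-1}]$. There is a field $u=u^\psi=(u_1,\dots,u_h)$, where $u_\ell$ is $\F_\ell$-measurable and has the shape of $w_\ell$, such that
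\begin{equation}\label{eq:div}
\E[u_\ell\cdot\nabla_\ell F]=\E[\psi_\ell F]\qquad\text{for all }F=F(w,a)\in C_c^1.
\end{equation}
It satisfies $\norm u_2\le\norm\psi_2$, and $\norm u_p\le K\norm\psi_p$ for $p\in\{4,8\}$.
\end{lemma}
\begin{proof}
Realize $w_\ell$ as the endpoint of a Brownian motion $(\mathsf B^\ell_t)_{t\le1}$, and run these independent motions in the order $\ell=1,\dots,h$. It\^o's representation gives $\psi_\ell=\int_0^1\eta^\ell_t\cdot d\mathsf B^\ell_t$, with $\eta^\ell$ predictable for this ordering. Gaussian integration by parts \citep[Section~1.3]{nualart} gives
\[
\E[\psi_\ell F]=\E\Bigl[\nabla_\ell F\cdot\int_0^1\eta_t^\ell\,dt\Bigr].
\]
So $u_\ell=\E[\int_0^1\eta_t^\ell dt\mid w]$ satisfies~\eqref{eq:div}. It is $\F_\ell$-measurable, since $\eta^\ell$ depends only on the first $\ell$ motions. By Jensen's inequality, $|u|^2$ is at most the conditional expectation of $\sum_\ell\int_0^1|\eta^\ell_t|^2dt$. This sum is the quadratic variation of a real continuous martingale with terminal value $\psi-\E\psi$. It\^o's isometry and the Burkholder--Davis--Gundy and Doob inequalities give the norm bounds, with universal constants.
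\end{proof}

Define the coupling $\varepsilon$ as the smallest constant such that
\begin{equation}\label{eq:eps}
\bigl|\E[g\,u^\psi\cdot\nabla_w\rho]\bigr|\le\varepsilon\norm\psi_4\norm g_\D
\qquad\text{for all }\psi=\psi(w)\in L^4(\gamma),\ g\in C_c^\infty.
\end{equation}

\begin{proposition}[Reduction]\label{prop:reduction}
$\CP(\pi)\le\sigma^2+K\min\{1,\varepsilon\}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:super}, $\CP(\pi)\le K$, so we may assume $\varepsilon\le1$ and $\lambda<1$. Sum~\eqref{eq:div} over $\ell$ with $F=g\rho$. Then~\eqref{eq:eps} becomes
\begin{equation}\label{eq:weak}
\bigl|\pi((\psi-\E\psi)g)-\pi(u^\psi\cdot\nabla_wg)\bigr|\le\varepsilon\norm\psi_4\norm g_\D,
\end{equation}
and this extends by density to all $g\in\D$. Taking $g=1$ shows that
\begin{equation}\label{eq:marginal}
|\pi(\varphi)-\E\varphi|\le\varepsilon\norm\varphi_4\qquad\text{for every }\varphi=\varphi(w)\in L^4(\gamma).
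\end{equation}

Now let $g$ be the minimizer from Lemma~\ref{lem:eigen}, and put $\psi=\mu_w(g)$ and $u=u^\psi$. Since $\bar\rho\ge1/K$, we have $\E\psi^8\le K\pi(g^8)\le K$, and hence $\norm u_8\le K$. Applying~\eqref{eq:marginal} to $|u|^2$ and to $\psi^2$ gives
\[
\pi(|u|^2)\le\E|u|^2+K\varepsilon\le\E\psi^2+K\varepsilon\le\pi(\psi^2)+K\varepsilon.
\]
Because $\pi(g)=0$, we have $\pi((\psi-\E\psi)g)=\pi(\psi^2)$. Also $\norm g_\D^2\le2$. Thus~\eqref{eq:weak} yields
\[
\pi(\psi^2)\le\tfrac12\pi(|u|^2)+\tfrac12\pi(|\nabla_wg|^2)+K\varepsilon.
\]
The last two displays give $\pi(\psi^2)\le\pi(|\nabla_wg|^2)+K\varepsilon$. Adding the conditional PI,
\[
1=\pi((g-\psi)^2)+\pi(\psi^2)\le\pi(|\nabla g|^2)+K\varepsilon=\lambda+K\varepsilon.
\]
Since $\lambda\ge1/K$, we conclude that $\lambda^{-1}\le1+K\varepsilon$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:general} and Theorem~\ref{thm:main}(a)}\label{app:direct}

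Suppose the final features $H_h(x_i)$ are perturbed in $\F_h$-measurable directions $\dot H_h(x_i)$. The resulting derivative of $\rho$ is $\dot\rho=-\rho\,m^{-1/2}\sum_i\nabla\mathcal L_i\cdot A\dot H_h(x_i)$. For a fixed vector $y$ we have $\E_a|Ay|^2\le(a_0^2+C\sigma^2)|y|^2$. With $\rho\le K$, Cauchy--Schwarz gives
\begin{equation}\label{eq:head}
|\E[g\dot\rho]|\le\frac K{\sqrt m}\,\pi(g^2)^{1/2}\max_i\norm{\dot H_h(x_i)}_2.
\end{equation}

Let $u=u^\psi$, fix an input $x=x_i$, and let $\dot H_\ell$ be the derivative of $H_\ell(x)$ along $u$. Then $\dot H_\ell$ is $\F_\ell$-measurable, $|\dot H_1|\le\sigma|x||u_1|$, and
\begin{equation}\label{eq:tangent}
\dot H_\ell=\phi'(z_\ell)\odot\frac{\sigma u_\ell H_{\ell-1}}{\sqrt m}+\phi'(z_\ell)\odot\frac{W_\ell\dot H_{\ell-1}}{\sqrt m}\qquad(\ell\ge2),
\end{equation}
where $\odot$ is the entrywise product.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
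Since $W_\ell$ is independent of $\dot H_{\ell-1}$, we have $\E|W_\ell\dot H_{\ell-1}|^2\le m(r_0^2+\sigma^2)\E|\dot H_{\ell-1}|^2$. Thus
$\norm{\dot H_\ell}_2\le\sigma\norm{u_\ell}_2+\beta\norm{\dot H_{\ell-1}}_2$.
Iteration and Cauchy--Schwarz give $\norm{\dot H_h}_2\le K\Gamma_L\norm u_2\le K\Gamma_L\norm\psi_4$. By~\eqref{eq:head}, $\varepsilon\le K\Gamma_L/\sqrt m$. Apply Proposition~\ref{prop:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (a)]
Condition on $\F_{\ell-1}$ and put $q=|H_{\ell-1}|^2/m\le1$. Corresponding coordinates of $z_\ell$ and $W_\ell\dot H_{\ell-1}$ have the law of $(\sigma\sqrt q\,\xi,\sigma|\dot H_{\ell-1}|\xi')$, where $\xi,\xi'$ are jointly Gaussian standard normals. Whatever their correlation, $\E[\xi'^2\mid\xi]\ge\min\{\xi^2,1\}$. So the last term of~\eqref{eq:tangent} has conditional second moment
\begin{align*}
|\dot H_{\ell-1}|^2\,\E\bigl[\sigma^2\phi'(\sigma\sqrt q\,\xi)^2\xi'^2\bigr]
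&\le|\dot H_{\ell-1}|^2\Bigl(1-c_0\sigma^2q\,\E\bigl[\xi^2\min\{\xi^2,1\}\mathbf 1_{\{\sigma|\xi|\le t_0\}}\bigr]\Bigr)\\
&\le(1-cq)|\dot H_{\ell-1}|^2,
\end{align*}
for some $c\in(0,1]$. The first term of~\eqref{eq:tangent} has norm at most $\sqrt q\,|u_\ell|$. Put $U^2=\E[|u_\ell|^2\mid\F_{\ell-1}]$. Minkowski's inequality and Cauchy--Schwarz in $\R^2$ give
\[
\E[|\dot H_\ell|^2\mid\F_{\ell-1}]\le\Bigl(\sqrt{cq}\,\frac U{\sqrt c}+\sqrt{1-cq}\,|\dot H_{\ell-1}|\Bigr)^2\le\frac{U^2}c+|\dot H_{\ell-1}|^2.
\]
Taking expectations and summing over layers gives $\norm{\dot H_h}_2\le K\norm u_2$. Hence $\varepsilon\le K/\sqrt m$ by~\eqref{eq:head}, and Proposition~\ref{prop:reduction} applies.
\end{proof}

\section{Appendix: The chaotic phase}\label{app:chaos}

This appendix assumes case (b) of Assumption~\ref{ass:phase} and proves $\varepsilon\le K/\sqrt m$ for $m\ge K_0\log L$.

Since $\phi$ is odd, all features are odd functions of the input. Relabel the data so that $x_1,\dots,x_k$ are nonzero and distinct up to sign, and every other input is zero or one of these up to sign. If $k=0$ then $\pi=\gamma$, so assume $k\ge1$. In this appendix $H_\ell,z_\ell\in\R^{m\times k}$ are the matrices whose columns correspond to $x_1,\dots,x_k$. Thus $z_\ell=\sigma w_\ell H_{\ell-1}/\sqrt m$ for $\ell\ge2$. For each $\ell$, the density $\rho$ is a $C^1$ function of $(H_\ell,w_{\ell+1},\dots,w_h,a)$, defined for every matrix $H_\ell$ and bounded by $1/Z\le K$. We write $\partial_\ell\rho[Y]$ for its derivative in $H_\ell$ in the direction $Y$.

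\subsection{Gram matrices}
Put $G_\ell=H_\ell^\top H_\ell/m$. For a positive semidefinite $G$ and a row vector $z\sim N(0,\sigma^2G)$, define
\[
\Psi(G)=\E[\phi(z)^\top\phi(z)],\qquad
T_GM=\E\bigl[\phi(z)^\top\bigl(\phi'(z)\odot(zG^{-1}M)\bigr)\bigr].
\]
The second definition requires $G\succ0$. It gives a linear map $T_G$ on $\R^{k\times k}$, continuous in $G$, and $\norm{T_G}$ denotes its operator norm for the Frobenius norm. Let $\mathcal B(r)$ be the closed Frobenius ball of symmetric matrices of radius $r$ about $q_*I$.

\begin{lemma}[Stability of the Gram matrices]\label{lem:gram}
There are $\kappa\in(0,1)$, $\eta,c_1>0$ and an integer $\ell_0\ge1$, independent of $m$ and $L$, with the following properties.
\begin{enumerate}
\item[(i)] Every $G\in\mathcal B(2\eta)$ satisfies $G\succeq c_1I$ and $\norm{T_G}\le\kappa$.
\item[(ii)] With prior probability at least $1-KLe^{-cm}$, we have $G_\ell\succeq2c_1I$ for all layers $\ell<\ell_0$ and $G_\ell\in\mathcal B(\eta)$ for all layers $\ell\ge\ell_0$.
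\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\phi$ is not identically zero, because $q_*>0$.

\emph{Local contraction.} At $G=q_*I$ the coordinates of $z$ are independent and $\E\phi(z_i)=0$. Hence $\Psi(q_*I)=q_*I$. Using also $\E[z_1\phi(z_1)]=\E z_1^2\,\E\phi'(z_1)$, we find
\[
(T_{q_*I}M)_{ii}=\Phi'(q_*)M_{ii},\qquad
(T_{q_*I}M)_{ij}=\frac{(\E[z_1\phi(z_1)])^2}{\E z_1^2\;\E\phi(z_1)^2}\,M_{ij}\quad(i\ne j).
\]
The last ratio is less than one, since $\phi$ is not linear. By continuity, there are $\eta>0$ and $\kappa\in(0,1)$ such that $\norm{T_G}\le\kappa$ and $G\succeq q_*I/2$ on $\mathcal B(2\eta)$.

The map $\Psi$ is smooth on positive definite matrices, as one sees by differentiating the Gaussian density. Replacing $z$ by $z(I+tG^{-1}M)$ and differentiating at $t=0$ gives
\[
D\Psi(G)[M+M^\top]=T_GM+(T_GM)^\top.
\]
Taking $M$ symmetric shows that $\Psi$ is a $\kappa$-contraction on $\mathcal B(2\eta)$.

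\emph{Global attraction.} If $G\succ0$, the support of $\phi(z)$ has nonempty interior, so $\Psi(G)\succ0$. The diagonal entries of the iterates $\Psi^j(G)$ evolve by $\Phi$. They converge to $q_*$, and so stay in a compact set $J\subset(0,\infty)$. Let $\alpha_p(q)$ be the coefficients of $\phi(\sigma\sqrt q\,\xi)/\sqrt{\Phi(q)}$ in the orthonormal Hermite basis. They vanish for even $p$, their squares sum to one, and $\alpha_1(q)^2\le1-\tau$ on $J$ for some $\tau>0$. Under $\Psi$, a correlation $r$ between coordinates with diagonal entries $q,q'\in J$ becomes
\[
r_+=\sum_{p\text{ odd}}\alpha_p(q)\alpha_p(q')r^p,\qquad\text{so}\qquad |r_+|\le(1-\tau)|r|+\tau|r|^3.
\]
Initially $|r|<1$, so every correlation tends to zero. Thus $\Psi^j(G)\to q_*I$.

\emph{The first layer.} We claim that the functions $\omega\mapsto\phi(\omega\cdot x_i)$, $i\le k$, are linearly independent on $\R^d$. Choose a vector $e$ for which the numbers $t_i=|e\cdot x_i|$ are positive and distinct. Restricted to the ray through $e$, a nontrivial linear relation gives a nontrivial relation among the translates by $\log t_i$ of $s\mapsto\exp(-s/2)\phi(\exp s)$. This function is integrable and nonzero. Taking Fourier transforms shows that its distinct translates are independent, which proves the claim.

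It follows that the second-moment matrix of $(\phi(\omega\cdot x_i))_{i\le k}$ under $\omega\sim N(\omega_0,\sigma^2I)$ is positive definite. It is also continuous in $\omega_0$. At least half the rows of $W_{1,0}$ have norm at most $\sqrt2b_0$. Hence $\E G_1$ lies in a compact set $\mathcal K=\{G:c_2I\preceq G\preceq kI\}$, with $c_2>0$ independent of $m$.

\emph{Finite width.} The sets $\{G\succ0:\Psi^j(G)\in\operatorname{int}\mathcal B(\eta/2)\}$ are open, increase with $j$, and cover $\mathcal K$. So $\Psi^{\ell_0-1}(\mathcal K)\subset\mathcal B(\eta/2)$ for some $\ell_0$. By compactness we can choose $c_1\in(0,q_*/2]$ with $\Psi^j(G)\succeq3c_1I$ for all $G\in\mathcal K$ and $0\le j<\ell_0$. Then (i) holds.

Consider the event that $|G_1-\E G_1|\le\delta$ and $|G_\ell-\Psi(G_{\ell-1})|\le\delta$ for $2\le\ell\le h$. The map $\Psi$ is a uniformly continuous self-map of $\{0\preceq G\preceq kI\}$. For a small fixed $\delta\le(1-\kappa)\eta$, the event therefore implies
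\[
|G_\ell-\Psi^{\ell-1}(\E G_1)|\le\min\{c_1,\eta/2\}\qquad(\ell\le\ell_0).
\]
This gives the conclusions of (ii) up to layer $\ell_0$. After that layer, contraction keeps $G_\ell$ in $\mathcal B(\eta)$, because $\kappa\eta+\delta\le\eta$. Given $\F_{\ell-1}$, each entry of $G_\ell$ is an average of $m$ independent variables in $[-1,1]$, and $\E[G_\ell\mid\F_{\ell-1}]=\Psi(G_{\ell-1})$ for $\ell\ge2$. By Hoeffding's inequality and a union bound, the event fails with probability at most $KLe^{-cm}$.
\end{proof}

\subsection{Transverse perturbations}
The next estimate has a derivative of $F$ on its left side and none on its right. We will apply it with $F$ containing all the later layers.

\begin{lemma}[Transverse estimate]\label{lem:transverse}
Let $\omega$ be a standard Gaussian $m\times m$ matrix. Let $H,Y\in\R^{m\times k}$ be deterministic, with $H^\top Y=0$ and $H^\top H\succeq s^2I$ for some $s>0$. For every bounded $F\in C^1(\R^{m\times k})$ and every $g\in C_c^\infty(\R^{m\times m})$,
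\[
\bigl|\E[g(\omega)\,\nabla F(\omega H)\cdot\omega Y]\bigr|\le\frac{K|Y|}s\,\norm{F(\omega H)}_4\,\norm{\nabla g}_{4/3},
\]
with a universal constant $K$.
\end{lemma}
\begin{proof}
Put $R=(H^\top H)^{1/2}$. Replacing $H$, $Y$ and $F$ by $HR^{-1}$, $YR^{-1}$ and $F(\,\cdot\,R)$ reduces the claim to $H^\top H=I$ and $s=1$. Then $z=\omega H$ is standard Gaussian, and $\zeta=\omega Y$ is a linear function of the independent component $\omega(I-HH^\top)$. Integration by parts in $z$ gives
\[
\E[g\,\nabla F(z)\cdot\zeta]=\E\bigl[F(z)\,(g\,z-(\nabla g)H)\cdot\zeta\bigr].
\]
The right side is continuous in $F$ for the Gaussian $L^4$ norm. Polynomials are dense in that norm, so it suffices to prove the estimate for a polynomial $F$.

Let $N$ denote the nonnegative Ornstein--Uhlenbeck operator, and let $v(z)$ be a polynomial solving $Nv=F-\E F$. We use Meyer's inequalities in the form
\[
\norm{\nabla v}_4+\norm{\nabla^2v}_4\le K\norm{Nv}_4,
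\]
where the Hessian carries the Hilbert--Schmidt norm and $K$ does not depend on the dimension \citep[Theorems~1.5.1 and~1.4.2]{nualart}.

Set $\Theta(\omega)=\nabla v(z)\cdot\zeta$. The variables $z$ and $\zeta$ depend on orthogonal components of $\omega$. Since $N\zeta=\zeta$ and $(N+1)\nabla v=\nabla Nv$, we get
\[
N\Theta=((N+1)\nabla v)(z)\cdot\zeta=\nabla F(z)\cdot\zeta.
\]
The expectation to be bounded is therefore $\E[gN\Theta]=\E[\nabla g\cdot\nabla\Theta]$, where
\[
\nabla\Theta=\nabla v(z)\,Y^\top+(\nabla^2v(z)\zeta)\,H^\top.
\]
The covariance of $\zeta$ is at most $|Y|^2I$. Given $z$, the vector $\nabla^2v(z)\zeta$ is thus centered Gaussian with fourth moment at most $3|Y|^4|\nabla^2v(z)|^4$. Hence $\norm{\nabla\Theta}_4\le K|Y|\norm{F(z)}_4$, and H\"older's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Fix $\psi$ with $\norm\psi_4\le1$ and $g\in C_c^\infty$ with $\norm g_\D\le1$. Let $u=u^\psi$, so that $\norm u_2\le1$ and $\norm u_4\le K$. Since $L\ge2$, increasing $K_0$ lets us assume that $m$ exceeds any given constant.

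\paragraph{Cutoffs.}
Choose two smooth functions from symmetric $k\times k$ matrices to $[0,1]$. The first equals one on $\{G\succeq2c_1I\}$ and vanishes outside $\{G\succeq c_1I\}$. The second equals one on $\mathcal B(\eta)$ and vanishes outside $\mathcal B(2\eta)$. Let $\chi_\ell$ be the first function evaluated at $G_\ell$ if $\ell<\ell_0$, and the second otherwise. By Lemma~\ref{lem:gram},
\begin{equation}\label{eq:cutoff}
G_\ell\succeq c_1I\ \text{ on }\{\chi_\ell>0\},\qquad \gamma(\chi_\ell<1)\le KLe^{-cm}.
\end{equation}
As $|H_j|\le\sqrt{km}$ for every $j$, the derivatives of $H_\ell$ and $G_\ell$ in the single block $w_\ell$ have operator norm at most $K$. So $|\nabla_\ell\chi_\ell|\le K$. This gradient vanishes where $\chi_\ell$ takes its maximum value one.

\paragraph{Decomposition.}
Starting from $v_1=u_1$, we define $\F_\ell$-measurable matrices recursively. Let
\[
Y_\ell=\chi_\ell\,D_{w_\ell}H_\ell[v_\ell],\qquad M_\ell=H_\ell^\top Y_\ell/m,\qquad B_\ell=G_\ell^{-1}M_\ell,\qquad Y_\ell^\perp=Y_\ell-H_\ell B_\ell,
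\]
where $D_{w_\ell}H_\ell[v_\ell]$ is the derivative of $H_\ell$ in $w_\ell$ along $v_\ell$. For $\ell<h$, put
\[
S_\ell=H_\ell B_\ell G_\ell^{-1}H_\ell^\top/m,\qquad v_{\ell+1}=u_{\ell+1}+w_{\ell+1}S_\ell.
\]
On $\{\chi_\ell=0\}$ we set $B_\ell=0$ and $S_\ell=0$. By construction and~\eqref{eq:cutoff},
\[
H_\ell^\top Y_\ell^\perp=0,\qquad |Y_\ell^\perp|\le|Y_\ell|,\qquad S_\ell H_\ell=H_\ell B_\ell,\qquad |B_\ell|+|S_\ell|\le K|M_\ell|.
\]
For $\ell<h$, the density depends on $H_\ell$ and $w_{\ell+1}$ only through $w_{\ell+1}H_\ell$. Perturbing $H_\ell$ by $H_\ell B_\ell$ therefore has the same effect as perturbing $w_{\ell+1}$ by $w_{\ell+1}S_\ell$. So
\[
\chi_\ell\,v_\ell\cdot\nabla_\ell\rho=\partial_\ell\rho[Y_\ell]=\partial_\ell\rho[Y_\ell^\perp]+(v_{\ell+1}-u_{\ell+1})\cdot\nabla_{\ell+1}\rho.
\]
Summing over $\ell<h$ and using $\chi_hv_h\cdot\nabla_h\rho=\partial_h\rho[Y_h]$ gives the pointwise identity
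\begin{equation}\label{eq:decomp}
u\cdot\nabla_w\rho=\partial_h\rho[Y_h]+\sum_{\ell<h}\partial_\ell\rho[Y_\ell^\perp]+\sum_{\ell\le h}(1-\chi_\ell)\,v_\ell\cdot\nabla_\ell\rho.
\end{equation}

\paragraph{Size of the retained perturbations.}
We have $|Y_1|\le K|u_1|$ and $|M_1|\le K|u_1|/\sqrt m$. For $\ell\ge2$,
\begin{equation}\label{eq:Y}
Y_\ell=\chi_\ell\,\phi'(z_\ell)\odot\Bigl(\frac{\sigma u_\ell H_{\ell-1}}{\sqrt m}+z_\ell B_{\ell-1}\Bigr).
\end{equation}
The first summand contributes at most $K|u_\ell|/\sqrt m$ to $|M_\ell|$. The second contributes $\chi_\ell$ times
\[
\frac1m\sum_{j=1}^m\phi(z_{\ell,j})^\top\bigl(\phi'(z_{\ell,j})\odot(z_{\ell,j}B_{\ell-1})\bigr),
\]
where $z_{\ell,j}$ is row $j$ of $z_\ell$. This average vanishes if $\chi_{\ell-1}=0$. Otherwise, given $\F_{\ell-1}$, its terms are i.i.d.\ with mean $T_{G_{\ell-1}}M_{\ell-1}$ and $L^4$ norm at most $K|M_{\ell-1}|$. Its deviation from the mean thus has conditional $L^4$ norm at most $K|M_{\ell-1}|/\sqrt m$.

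On $\{\chi_{\ell-1}>0\}$ we have $\norm{T_{G_{\ell-1}}}\le K$, and $\norm{T_{G_{\ell-1}}}\le\kappa$ if $\ell>\ell_0$. Put $\bar\kappa=(1+\kappa)/2$. For large $m$ and $p\in\{2,4\}$, we obtain
\[
\norm{M_\ell}_p\le\frac K{\sqrt m}\norm{u_\ell}_p+\kappa_\ell\norm{M_{\ell-1}}_p,\qquad
\kappa_\ell=\begin{cases}K,&\ell\le\ell_0,\\ \bar\kappa,&\ell>\ell_0.\end{cases}
\]
Since $\ell_0$ is fixed, iteration gives $\sqrt m\norm{M_\ell}_p\le K\sum_{j\le\ell}\bar\kappa^{\ell-j}\norm{u_j}_p$. Equation~\eqref{eq:Y} also gives $\norm{Y_\ell}_2\le K\norm{u_\ell}_2+K\sqrt m\norm{M_{\ell-1}}_2$. By Young's convolution inequality,
\begin{equation}\label{eq:sizes}
\sum_{\ell\le h}\norm{Y_\ell}_2^2\le K,\qquad \max_{\ell\le h}\sqrt m\,\norm{M_\ell}_4\le K.
\end{equation}
We now test the three parts of~\eqref{eq:decomp} against $g$.

\paragraph{The head term.}
By~\eqref{eq:head} and~\eqref{eq:sizes}, $|\E[g\,\partial_h\rho[Y_h]]|\le K/\sqrt m$.

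\paragraph{The transverse terms.}
Fix $\ell<h$ and all variables except $w_{\ell+1}$. This fixes $H_\ell$ and $Y_\ell^\perp$. We can write $\rho=F(w_{\ell+1}H_\ell)$ with $0\le F\le K$, and then $\partial_\ell\rho[Y_\ell^\perp]=\nabla F\cdot w_{\ell+1}Y_\ell^\perp$. Either $Y_\ell^\perp=0$, or Lemma~\ref{lem:transverse} applies with $s^2=c_1m$. Together with H\"older's inequality this gives
\[
\bigl|\E_{\ell+1}[g\,\partial_\ell\rho[Y_\ell^\perp]]\bigr|
\le\frac{K|Y_\ell|}{\sqrt m}\bigl(\E_{\ell+1}\rho^{-2}\bigr)^{1/4}\bigl(\E_{\ell+1}[\rho|\nabla_{\ell+1}g|^2]\bigr)^{1/2}.
\]
By Jensen's inequality and Lemma~\ref{lem:density}, $\E[(\E_{\ell+1}\rho^{-2})^{1/2}\mid\F_\ell]\le K$. Integrate the remaining variables, and apply Cauchy--Schwarz first in the expectation and then over layers. By~\eqref{eq:sizes},
\[
\sum_{\ell<h}\bigl|\E[g\,\partial_\ell\rho[Y_\ell^\perp]]\bigr|
\le\frac K{\sqrt m}\sum_{\ell<h}\norm{Y_\ell}_2\,\pi(|\nabla_{\ell+1}g|^2)^{1/2}\le\frac K{\sqrt m}.
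\]

\paragraph{The cutoff terms.}
Put $d_1=\psi_1$ and $d_\ell=\psi_\ell+w_\ell\cdot(w_\ell S_{\ell-1})-m\tr S_{\ell-1}$ for $\ell\ge2$. The matrix $S_{\ell-1}$ does not depend on $w_\ell$. So~\eqref{eq:div} and Gaussian integration by parts give $\E[v_\ell\cdot\nabla_\ell F]=\E[d_\ell F]$ for $F\in C_c^1$.

Given $\F_{\ell-1}$, the difference $d_\ell-\psi_\ell$ is a sum of $m$ independent centered Gaussian quadratic forms, each with $L^4$ norm at most $K|S_{\ell-1}|$. Both this sum and $w_\ell S_{\ell-1}$ thus have conditional $L^4$ norm at most $K\sqrt m|S_{\ell-1}|$. By~\eqref{eq:sizes}, $\norm{d_\ell}_4+\norm{v_\ell}_4\le K$. Taking $F=g(1-\chi_\ell)\rho$ gives
\[
\E[g(1-\chi_\ell)v_\ell\cdot\nabla_\ell\rho]
=\pi\bigl((1-\chi_\ell)(g\,d_\ell-v_\ell\cdot\nabla_\ell g)+g\,v_\ell\cdot\nabla_\ell\chi_\ell\bigr).
\]
The integrand vanishes on $\{\chi_\ell=1\}$. By H\"older's inequality and $\rho\le K$, the absolute value of this expression is at most
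\[
K\norm g_\D\,(\norm{d_\ell}_4+\norm{v_\ell}_4)\,\gamma(\chi_\ell<1)^{1/4}.
\]
By~\eqref{eq:cutoff}, the sum over layers is at most $KL^{5/4}e^{-cm/4}$. This is at most $K/\sqrt m$ when $m\ge K_0\log L$ and $K_0$ is large.

The three bounds show that $\varepsilon\le K/\sqrt m$. Proposition~\ref{prop:reduction} completes the proof. \qed

\section{Appendix: Lower bounds}\label{app:lower}

Take $d=1$, $Q=(1,-1)^\top/\sqrt2$, and let every observation be $(x,y)=(1,1)$. Each observation then has likelihood $\frac12(1+\tanh(f/\sqrt2))$, where $f=f(1)$. Take $A_0=0$. Write $\mathbf 1\in\R^m$ for the all-ones vector, and put
\[
H_\ell=H_\ell(1),\qquad \bar H_\ell=\mathbf 1\cdot H_\ell/m,\qquad q_\ell=|H_\ell|^2/m.
\]
The matrix $P=r_0\mathbf 1\mathbf 1^\top/\sqrt m$ has operator norm $r_0\sqrt m$. If $W_{\ell+1,0}=P$, then given $\F_\ell$ the coordinates of $H_{\ell+1}$ are independent copies of
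\begin{equation}\label{eq:rankone}
\tanh\bigl(r_0\bar H_\ell+\sigma\sqrt{q_\ell}\,\xi\bigr).
\end{equation}
Both proofs use $\CP(\pi)\ge\sigma^2\Var_\pi(t)$, valid for a linear function $t$ of $(w,a)$ with unit gradient.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
With $n=1$, symmetry in $a$ gives $\rho=1+\tanh(f/\sqrt2)$. Take $W_{h,0}=0$, and let $\omega$ be the first row of $w_h$. If $h=1$, put $\bar\omega=\omega$ and $\bar H_0=q_0=1$. If $h\ge2$, take $W_{1,0}=\mathbf 1$ and $W_{\ell,0}=P$ for $2\le\ell<h$, and put $\bar\omega=\omega\cdot\mathbf 1/\sqrt m$. By~\eqref{eq:rankone}, induction and the law of large numbers, $\bar H_{h-1}$ and $q_{h-1}$ converge in probability to positive constants.

Let $t=(a_1+\bar\omega)/\sqrt2$. The symmetry $(a_1,\omega)\mapsto(-a_1,-\omega)$ gives $\pi(t)=0$. Since $\rho-1$ is odd in $a$, we have $\pi(a_1^2)=\pi(\bar\omega^2)=1$. Integration by parts in $a_1$ now gives
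\[
\Var_\pi(t)-1=\pi(a_1\bar\omega)=\frac\sigma{\sqrt{2m}}\,\E\bigl[\bar\omega\,H_{h,1}\sech^2(f/\sqrt2)\bigr].
\]
The output depends on $\omega$ only through the preactivation $z_{h,1}=\sigma\sqrt{q_{h-1}}\,\xi$, where $\xi$ is standard normal and independent of $\F_{h-1}$. Integrating the orthogonal component of $\omega$ turns the last expectation into
\[
\E\Bigl[\frac{\bar H_{h-1}}{\sqrt{q_{h-1}}}\;\xi\tanh(\sigma\sqrt{q_{h-1}}\,\xi)\;\E_a\sech^2(f/\sqrt2)\Bigr].
\]
The first factor is bounded by one in absolute value and tends to a positive constant. The second lies in $[0,|\xi|]$, and its mean has a positive limit. The third lies in $[c,1]$, because $f$ has conditional variance at most $\sigma^2$. So the expectation has a positive lower limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $n=2$, $W_{1,0}=0$ and $W_{\ell,0}=P$ for $2\le\ell\le h$. Then
\[
4e^{-V}=\Lambda(f)+2\tanh(f/\sqrt2),\qquad \Lambda(f)=1+\tanh^2(f/\sqrt2).
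\]
The second summand changes sign under $w_1\mapsto-w_1$, so it does not affect the posterior law of $a$. Let $t=a\cdot\mathbf 1/\sqrt m$. As $\Lambda$ is even, $\pi(t)=0$ and
\[
\Var_\pi(t)-1=\frac{\E[(t^2-1)\Lambda(f)]}{\E\Lambda(f)},\qquad 1\le\E\Lambda(f)\le2.
\]
Given $w$, write $f=\sigma\sqrt{q_h}\,\xi$, where $\xi$ has correlation $\bar H_h/\sqrt{q_h}$ with $t$. Gaussian conditioning and integration by parts give
\[
\E_a[(t^2-1)\Lambda(f)]=\bar H_h^2\,\Upsilon(q_h),\qquad
\Upsilon(q)=\frac\sigma{\sqrt q}\,\E\bigl[\xi\Lambda'(\sigma\sqrt q\,\xi)\bigr].
\]
The function $\Upsilon$ is positive and continuous on $(0,1]$, and tends to $\sigma^2$ at zero. Hence
\begin{equation}\label{eq:lowermean}
\CP(\pi)\ge\sigma^2+c\,\E\bar H_h^2.
\end{equation}

It remains to bound $\bar H_h$ from below. For $q\le1$ and $s\ge0$, Taylor's formula gives
\[
\E\tanh(r_0s+\sigma\sqrt q\,\xi)\ge r_0s\,\E\sech^2(\sigma\xi)-r_0^2s^2/2.
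\]
By the assumption on $b$, there are $\delta,s_*>0$ such that the left side is at least $(b+\delta)s$ for $0\le s\le s_*$. The left side is also increasing in $s$. For $R\ge1$, set
\[
s_\ell=\min\{s_*,Rb^{\ell-1}/\sqrt m\},
\]
so that $s_{\ell+1}\le bs_\ell$. On $\{\bar H_\ell\ge s_\ell\}$, \eqref{eq:rankone} and Hoeffding's inequality give
\[
\gamma(\bar H_{\ell+1}<s_{\ell+1}\mid\F_\ell)\le e^{-m\delta^2s_\ell^2/2}.
\]
The sum of these bounds over $\ell<h$ is at most
\[
\sum_{j\ge0}e^{-\delta^2R^2b^{2j}/2}+Le^{-m\delta^2s_*^2/2}.
\]
Fix $R$ so that the series is at most $1/4$. For large $K_0$ and $m\ge K_0\log L$, the last term is also at most $1/4$. The first-layer features are i.i.d., centered and nonconstant, so the central limit theorem gives $\gamma(\bar H_1\ge R/\sqrt m)\ge c$ after a further increase of $K_0$. Therefore $\gamma(\bar H_h\ge s_h)\ge c/2$, and
\[
\E\bar H_h^2\ge c\min\{1,b^{2L}/m\}.
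\]
With~\eqref{eq:lowermean}, this proves the claim.
\end{proof}

\end{document}
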